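# Map Learning without Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot exploring an undirected graph faces two difficulties: its moves sometimes take the wrong edge, and different locations look alike. Basye and Dean showed how to learn a map despite both when every location lies within distance $r$ of a recognizable landmark. Their method takes time exponential in $r$. We show that landmarks are unnecessary. Suppose that the robot sees the label of the edge by which it enters each location, that its moves succeed with any fixed advantage over chance, and that its errors are spread evenly over the wrong edges. Then it can learn every map exactly in polynomial time, up to symmetries that would defeat even a robot that never errs. With one landmark, placed anywhere, a simpler algorithm also tolerates unknown unbiased errors that vary from place to place. Exponential time can be necessary if entry labels are occasionally misread, or if the errors are unrestricted.

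## 1 Introduction

A *map* records which locations of an environment are adjacent, and in which directions. A robot that builds one by exploration must cope with *directional* uncertainty, since it may leave by an edge other than the one it chose. It must also cope with *recognition* uncertainty, since different locations may look the same. When both are present, wrong turns go unnoticed. If a move succeeds with probability $\alpha$, a route of length $t$ is followed correctly with probability only $\alpha^t$.

Basye and Dean [1989] keep $t$ small by assuming that every location is within distance $r$ of a *landmark*, a location that looks like no other and that the robot can identify as such. Their running time is exponential in $r$. They regard the identification of landmarks as a restrictive assumption, and suggest that prior knowledge about the distribution of locations might replace it.

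We work in their model of *reverse movement certainty*, in which the robot sees the label of the edge by which it arrives. Our main result, Theorem 2, is that under evenly spread errors every map can be learned in polynomial time. The robot needs no landmarks and knows nothing about the graph except a bound on its size. Theorem 1 gives a simpler algorithm for graphs with a single landmark. Theorems 3 and 4 show that the assumptions on entry labels and on errors cannot simply be removed.

Correcting each wrong turn as it happens is not possible in general. A robot descending a binary tree may see nothing that tells it which child it took. It can check by climbing back, but must then repeat the unreliable move. Our robot therefore just wanders at random. We show that error-free statistics of its walks yield short lists of candidates for what it really did, and that such lists yield error-free statistics of longer walks. Alternating these two steps repeatedly doubles the length of the walks that the robot understands, until it can read off the map.

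## 2 Spatial Modeling

A map $G$ consists of a finite vertex set $V$, a type for each vertex, and a pairing of darts. The *type* of a vertex is its degree together with its recognition class. It is all that the robot senses while standing there. A *dart* is a pair $(v,a)$ with $1\le a\le\deg(v)$, and the pairing is an involution on darts. If it sends $(v,a)$ to $(u,b)$, then direction $a$ leads from $v$ to $u=v\cdot a$, and direction $b$ leads back. We call $a$ the *exit label* and $b$ the *entry label* of this step.

Maps are connected. Loops, parallel edges, and self-paired darts are allowed, and labels need not be consistent from one vertex to another. The robot is given an integer $n\ge2$ that bounds the number of vertices and the degrees. Recognition classes are numbered from $1$ to $n$.

The *letter* of the step above is $o=(\mathrm{type}(v),a,b,\mathrm{type}(u))$. The *word* of a walk is its sequence of letters, and a word *occurs* if it is the word of some walk. The *mirror image* $\bar w$ of a word $w$ reverses the order of the letters and the four entries of each letter. It describes the same walk taken backwards.

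Two vertices, in the same map or in different maps, are *equivalent* if the same words can be read from both. Merging equivalent vertices of $G$ gives the *reduced map* of $G$. Even a robot that never errs makes identical observations in $G$ and in its reduced map, so the reduced map is the most that can be learned [Yamashita and Kameda, 1996]. By connectivity, two reduced maps with a pair of equivalent vertices are isomorphic.

A *landmark* is a vertex whose type is unique. A map with a landmark is already reduced. Indeed, if $x$ and $y$ are equivalent, a word leading from $x$ to the landmark also leads there from $y$, and retracing its entry labels gives $x=y$.

### 2.1 Modeling Uncertainty

When the robot at $v$ issues the command $s$, it leaves in direction $a$ with probability $Q_v(s,a)$, independently of the past. It then observes the entry label and the type of the new vertex. It does not observe $a$.

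At vertices of degree $k\ge2$ we have $Q_v(s,s)=\alpha$, where $\alpha$ is known to the robot. Put $\beta=(1-\alpha)/(k-1)$. We consider two kinds of errors.

* Errors are *uniform with advantage* $\eta\in(0,1)$ if $Q_v(s,a)=\beta$ for all $a\ne s$ and $\alpha\ge 1/k+\eta$. Here $\alpha$ may depend on the type of $v$ and may be below $1/2$. The grid example of Basye and Dean has this form.
* Errors are *unbiased* if $\alpha>1/2$ and every $Q_v$ is doubly stochastic. The off-diagonal entries are unknown and may differ at every vertex.

Under uniform errors the robot's observations have the same law in $G$ as in its reduced map. In that case we may assume that $G$ is reduced.

## 3 Map Learning

### 3.1 Exploration

Both algorithms explore in the same way. Let $d=2n$, and pad every vertex to $d$ directions with self-paired darts, leaving its type unchanged. Let $O$ be the set of all conceivable letters, so $|O|=4n^6$. At each step the robot picks $s\in[d]=\{1,\dots,d\}$ uniformly. It stays put if $s$ is a padding direction, and otherwise issues the command $s$.

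Since $Q_v$ is doubly stochastic, the true exit label is uniform in $[d]$. The trajectory is thus a lazy random walk with a symmetric transition matrix and spectral gap at least $1/(dn^2)$. A *window* is a segment of this walk that starts at a uniformly random vertex. By walking $O(n^3\log(n/\zeta))$ steps before each segment, the robot obtains a fresh window up to an error $\zeta$ in total variation. We absorb this error into the failure probability and treat windows as independent.

All walks of length $t$ are equally likely to form a window, and a walk is determined by its last vertex and its entry labels. This gives two facts.

**(F1)** The sequence $b$ of entry labels is uniform in $[d]^t$ and independent of the last vertex $x$. Writing $w(b,x)$ for the word of the window, the set $\mathcal W(b)=\{w(b,x):x\in V\}$ has at most $n$ elements.

**(F2)** Given the vertex at some instant, the word after that instant and the mirror image of the word before it are the words of two independent random walks from that vertex.

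The commands carry noisy evidence about the exit labels. Given the trajectory, they are independent, and a real move that left $v$ by $a$ was caused by command $s$ with probability $Q_v(s,a)$.

Call a letter *possible* at step $i$ if it matches the observed types and entry label and has an exit label that the robot may have used. That label is $s$ itself for a padding step, and any of $1,\dots,k$ for a real move. Define the *alarm* $Y_i(o)$ to be $1$ if $o$ is not possible and $0$ if $o$ is the only possible letter. Otherwise let
$$Y_i(o)=\frac{\alpha-\mathbf 1[\text{command } i \text{ equals the exit label of } o]}{\alpha-\beta}.$$

**(F3)** Given the trajectory, alarms at different steps are independent, and $Y_i(o)$ has mean $0$ if $o$ is the true letter. Under uniform errors, $|Y_i(o)|\le1/\eta$ and every false letter has mean exactly $1$. Under unbiased errors, $|Y_i(o)|\le 1/(2\alpha-1)$ and every false letter has mean at least $2\alpha-1$.

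**Lemma 1** *Let $T_0=2d(2dn^4+1)$. A random walk uses any given dart within $T_0$ steps with probability at least $1/2$. If $x$ and $y$ are inequivalent vertices of padded maps with at most $n$ vertices each, then a uniformly random sequence of $jT_0$ directions produces the same word from $x$ and $y$ with probability at most $2^{-j}$.*

**Proof:** In a connected $d$-regular map with at most $n^2$ vertices, expected hitting times are at most $dn^4$ [Aleliunas *et al.*, 1979]. By Markov's inequality, from any start a given dart is used within $2dn^4+1$ steps with probability at least $1/(2d)$. It is therefore used within $T_0$ steps with probability at least $1/2$.

For the second claim, say that a direction *agrees* at a pair of vertices if it produces the same letter from both. An agreeing direction moves the pair to another pair, where the common entry label agrees and leads back. Make every other direction a self-paired dart. The component of $(x,y)$ is then a $d$-regular map on at most $n^2$ pairs. It contains a disagreeing dart, because $x$ and $y$ are inequivalent. Apply the first paragraph $j$ times to that dart. ∎

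### 3.2 One Landmark

**Theorem 1** *Suppose that errors are unbiased and that $G$ has a landmark whose type the robot knows. Then $G$ can be learned completely, with probability $1-\delta$, in time polynomial in $n$, $\frac1{2\alpha-1}$ and $\log\frac1\delta$.*

**Proof:** Let $v_0$ be the landmark. Keep the windows of length $2T_0$ that end at $v_0$, which happens with probability at least $1/n$, and read them backwards. By (F1), these are random walks from $v_0$ whose exit labels are known exactly. Mirrored alarms test their letters.

We maintain a set $K$ of distinct vertices and a set $D$ of darts. The set $D$ is closed under the pairing, and the letters and endpoints of its darts are known. Initially $K=\{v_0\}$ and $D=\emptyset$. With $\rho=1/(4nd)$, the invariant is that each $y\in K$ is reached from $v_0$ within $T_0$ steps, using only darts of $D$, with probability at least $\rho$.

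Suppose that some dart at a vertex of $K$ is missing from $D$. By Lemma 1, a walk leaves $D$ within $T_0$ steps with probability at least $1/2$. Some dart is therefore the first one used outside $D$, within that time, with probability at least $2\rho$. The robot can follow a walk as long as it stays in $D$, so sampling finds a dart $e$ for which this probability is at least $\rho$. Condition on that event, which depends only on the trajectory. By (F3), averaging alarms identifies the letter of $e$. It remains to decide whether the endpoint $z$ of $e$ is already in $K$.

Its type tells us whether $z=v_0$. For any other $y\in K$, take the next $T_0$ directions of the walk, which are uniform, and apply them to $y$ in the partial map. If they lead from $y$ to $v_0$ inside $D$, stop at the first arrival, and let $X$ be the sum of the alarms for the letters predicted along the way. Otherwise let $X=0$.

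The first case has probability at least $\rho/T_0$. Indeed, for some $t\le T_0$, the walks of length $t$ from $v_0$ to $y$ inside $D$ have at least this total probability, and so do their reversals.

If $z=y$, every prediction is correct and $\mathbb EX=0$. If $z\ne y$, then in the first case at least one prediction is false. Otherwise the true walk would reach $v_0$ with the predicted entry labels, and retracing them would give $z=y$. Hence $\mathbb EX\ge(2\alpha-1)\rho/T_0$. Since $|X|\le T_0/(2\alpha-1)$, polynomially many samples decide whether $z=y$.

Add $e$ and its partner to $D$, and add $z$ to $K$ if it is new. The choice of $e$ preserves the invariant. After at most $nd$ rounds no dart is missing, and $K=V$ by connectivity. Hoeffding's inequality and a union bound give the stated confidence. ∎

### 3.3 No Landmarks

We now assume uniform errors with a fixed advantage $\eta$. Without a landmark there is no known vertex from which to read a window backwards. We use the following two objects instead.

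A *query* of length $t$ and tolerance $\tau$ is an explicit function $\psi:O^t\to[-1,1]$. An answer is a number within $\tau$ of the mean of $\psi$ on the true word of a window. The robot cannot answer queries by simple averaging, because it does not see true words.

A *$(T,\varepsilon)$-decoder* is a deterministic procedure that takes $b\in[d]^t$, for $t\le T$, and returns at most $n$ words. For each $t$, its output must equal $\mathcal W(b)$ for all but a fraction $\varepsilon$ of the sequences $b$.

Lemma 2 builds a decoder from queries. Lemmas 3 and 4 answer longer queries from a decoder. Lemma 5 extracts the map.

**Lemma 2** *A $(T,\varepsilon)$-decoder can be constructed from queries of length at most $2T+1$. The construction time, the inverse tolerance, and the time to evaluate the decoder or any query function are bounded by a fixed polynomial in $n$, $T$ and $1/\varepsilon$.*

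**Proof:** Give $\mathbb R^V$ the inner product $\langle f,g\rangle=|V|^{-1}\sum_x f(x)g(x)$. For a letter $o$ with exit label $a$, let $(P_of)(x)=f(x\cdot a)$ if the dart $(x,a)$ has letter $o$, and $0$ otherwise. Because darts are paired, $P_o$ is a partial permutation matrix. Every vertex is entered by exactly $d$ darts, so
$$\sum_oP_o^*P_o=dI.\tag{1}$$
For $w=o_1\cdots o_t$, let $u_w=P_{o_1}\cdots P_{o_t}\mathbf 1$. This is the indicator of the vertices from which $w$ can be read. Thus $p(w)=\langle\mathbf 1,u_w\rangle$ is at least $1/n$ if $w$ occurs and is $0$ otherwise. We will approximate $p$.

*Features.* A *feature* is a function
$$f=d^{-t}\sum_{|w|=t}\phi(w)u_w,$$
where $t\le T$ and $\phi:O^t\to[-1,1]$ is explicit. The value $f(x)$ is the mean of $\phi$ on a random walk from $x$, so $\|f\|\le1$.

Let features $f,f'$ be given by $\phi,\phi'$. By (F2), $\langle f,f'\rangle$ is the mean of $\phi(\bar w)\phi'(w')$ on a window with word $ww'$. Likewise, $\langle f,P_of'\rangle/d$ is the mean of $\phi(\bar w)\mathbf 1[o'=o]\phi'(w')$ on a window with word $wo'w'$. Both are queries of length at most $2T+1$.

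*A linear model.* We keep a pool of features $f_1=\mathbf 1,f_2,\dots,f_m$, starting with $m=1$. Let $F:\mathbb R^m\to\mathbb R^V$ send $e_j$ to $f_j$. For a small $\lambda\in(0,1)$, put
$$A=F(F^*F+\lambda I)^{-1/2},\qquad \Pi=AA^*.$$
Then $0\preceq\Pi\preceq I$ and $I-\Pi=\lambda(FF^*+\lambda I)^{-1}$. Define vectors in $\mathbb R^m$ by
$$\xi_\emptyset=A^*\mathbf 1,\qquad \xi_{ow}=A^*P_oA\,\xi_w .$$
Each has norm at most $1$. By (1),
$$d^{-t}\sum_{|w|=t}\|\xi_w\|^2\le1,\qquad d^{-t}\sum_{|w|=t}\|u_w\|^2=1.\tag{2}$$

The vector $\xi_\emptyset$ and the matrices $A^*P_oA$ are determined by the numbers $\langle f_i,f_j\rangle$ and $\langle f_i,P_of_j\rangle$. Since $F^*F+\lambda I\succeq\lambda I$, queries of small tolerance $\tau$ determine them to within $\tau\cdot\mathrm{poly}(n,m,1/\lambda)$ in norm. The exact matrices are contractions, so sufficiently small errors grow only linearly in a product. An inverse polynomial tolerance therefore lets us compute, for every $|w|\le T$, a vector $\tilde\xi_w\in[-1,1]^m$ with $\|\tilde\xi_w-\xi_w\|\le\sqrt\lambda$.

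*Growing the pool.* For $0\le t<T$, $o\in O$ and $j\le m$, let
$$g_{t,o,j}=d^{-t-1}\sum_{|w|=t}\xi_w(j)\,u_{ow}.$$
Define the *candidate* $\tilde g_{t,o,j}$ in the same way from $\tilde\xi_w$. It is a feature within $\sqrt\lambda$ of $g_{t,o,j}$. Its function $\phi$ is evaluated from stored numerical matrices, without calling earlier features.

For each candidate $\tilde g$, use queries to estimate
$$\ell(\tilde g)=\langle\tilde g,(I-\Pi)\tilde g\rangle=\|\tilde g\|^2-\|A^*\tilde g\|^2$$
to within $\lambda$. If some estimate is at least $2\lambda$, add that candidate to the pool and recompute the model. Otherwise stop.

An addition multiplies $\det(FF^*+\lambda I)$ by $1+\ell(\tilde g)/\lambda\ge2$. This determinant lies between $\lambda^{|V|}$ and $(m+\lambda)^{|V|}$. Hence $2^{m-1}\le(1+m/\lambda)^n$, and the process stops with $m=O(n\log(n/\lambda))$.

*Accuracy.* At termination every candidate satisfies $\|(I-\Pi)\tilde g\|^2\le\ell(\tilde g)\le3\lambda$. Therefore $\|(I-\Pi)g_{t,o,j}\|\le3\sqrt\lambda$. Put
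$$\theta_t=d^{-t}\sum_{|w|=t}\langle u_w,A\xi_w\rangle .$$
Since $\mathbf 1$ is in the pool, $\theta_0=1-\lambda\langle\mathbf 1,(FF^*+\lambda I)^{-1}\mathbf 1\rangle\ge1-\lambda$. By (1),
$$\theta_{t+1}=d^{-t-1}\sum_{o,w}\langle P_ou_w,\Pi P_oA\xi_w\rangle
=\theta_t-\sum_{o,j}\langle(I-\Pi)g_{t,o,j},P_oAe_j\rangle .$$
Each step loses at most $3|O|m\sqrt\lambda$. With (2), this gives, for $t\le T$,
$$d^{-t}\sum_{|w|=t}\|u_w-A\xi_w\|^2\le2-2\theta_t\le\Delta,\qquad\text{where }\Delta=8T|O|m\sqrt\lambda.\tag{3}$$

*Decoding.* Call $w$ *misjudged* if $\langle\xi_\emptyset,\xi_w\rangle=\langle\mathbf 1,A\xi_w\rangle$ differs from $p(w)$ by more than $1/(4n)$. By (3), at most $16n^2\Delta d^t$ words of length $t$ are misjudged. *Accept* $w$ if $\langle\tilde\xi_\emptyset,\tilde\xi_w\rangle\ge1/(2n)$. Provided that $3\sqrt\lambda<1/(4n)$, a word that is not misjudged is accepted exactly when it occurs.

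On input $b$, the decoder starts with the empty word. At stage $i$ it extends every surviving word by every letter with entry label $b_i$, and keeps the accepted extensions. If more than $n$ survive, it returns the empty list. Its output is $\mathcal W(b)$ unless some prefix of $b$ is the entry sequence of a misjudged word. This happens for a fraction at most $16n^2T\Delta$ of the inputs. Since $m=O(n\log(n/\lambda))$, an inverse polynomial $\lambda$ makes that fraction at most $\varepsilon$. ∎

The next lemma removes the noise, on average, when the true word is known to lie in a short list. It adapts the population recovery estimator of De, Saks and Tang [2016], which uses a filter due to Lovett and Zhang [2015]. We give a proof because we need a guarantee for a single window, with a list that changes from window to window.

**Lemma 3** *There is a constant $c=c(\eta)\ge1$ with the following property. Let $S\ge2$. Given a window of length $t$, a list $\mathcal L$ of at most $S$ words determined by its entry labels, and $w\in\mathcal L$, the robot can compute in time $S^{O(c)}\mathrm{poly}(n,t)$ a random number $Z_w$ with $|Z_w|\le S^c$. For every trajectory whose word $w'$ lies in $\mathcal L$,*
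$$\bigl|\,\mathbb E[Z_w\mid\text{trajectory}]-\mathbf 1[w=w']\,\bigr|\le S^{-2}.$$

**Proof:** Condition on the trajectory. The *pattern* of a word in $\mathcal L$ is the set of positions where it differs from $w$. Let $X$ be the pattern of $w'$. Put $\mu=\eta/3$, and draw bits $z_i$ that equal $1$ with probability $\frac12+\mu(Y_i(w_i)-\frac12)$. By (F3) they are independent, with mean $(1+\mu)/2$ for $i\in X$ and $(1-\mu)/2$ otherwise.

For an integer $K$, set
$$\ell=\lceil\log_2S\rceil,\quad J=\lceil\log_2(eK^2)\rceil+3,\quad R=K^2\ell,\quad m=(KJ+1)\ell .$$
The ratio $m/R$ depends only on $K$ and tends to $0$. We can therefore fix $K=K(\eta)$ so that
$$m\le R,\qquad(2eR/m)^m\le e^{\mu^2R/4},\qquad \mu^2K^2\ge12 .$$
The last condition gives $e^{\mu^2R/4}\ge S^3$. Call a pattern *near* if it has at most $R$ elements, and *far* otherwise.

*Far patterns.* Let $E(z)=1$ if, on every far pattern, fewer than half of the bits of $z$ are ones. Let $E(z)=0$ otherwise, and let $\pi(X)$ be the mean of $E(z)$. By Hoeffding's inequality, $\pi(X)\le e^{-\mu^2R/2}$ if $X$ is far, and $\pi(\emptyset)\ge1-Se^{-\mu^2R/2}\ge1-S^{-2}$.

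*Near patterns.* Let $C$ be the Chebyshev polynomial of degree $KJ\ell$, and put
$$q(j)=\frac{C\bigl((R+\ell-j)/R\bigr)}{C(1+K^{-2})}\prod_{i=1}^{\ell}\Bigl(1-\frac ji\Bigr).$$
Then $q$ has degree $m$, equals $1$ at $0$, and vanishes at $1,\dots,\ell$. For an integer $\ell<j\le R$, the product has absolute value $\binom{j-1}{\ell}\le(eK^2)^\ell$ and the numerator has absolute value at most $1$. The denominator is at least $\frac12(1+1/K)^{KJ\ell}\ge2^{J\ell-1}$. Thus $|q(j)|\le2^{1-3\ell}\le S^{-2}$ for $j=1,\dots,R$.

Write $q(j)=\sum_{i\le m}\gamma_i\binom ji$. The coefficient $\gamma_i$ is the $i$th forward difference of $q$ at $0$, so $|\gamma_i|\le2^i$. Let $\mathcal D$ consist of all sets of size at most $m$ that are contained in a near pattern. Then
$$\sum_{U\in\mathcal D}|\gamma_{|U|}|\le S(2eR/m)^m\le Se^{\mu^2R/4}.$$

*The estimator.* Obtain $z^U$ from $z$ by replacing the bits in $U$ with fresh bits of mean $(1+\mu)/2$. Define
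$$Z_w=\sum_{U\in\mathcal D}\gamma_{|U|}\,E(z^U)\prod_{i\in U}Y_i(w_i).$$
The product has mean $\mathbf 1[U\subseteq X]$ and is independent of $z^U$. When $U\subseteq X$, the vector $z^U$ has the same law as $z$. Hence
$$\mathbb EZ_w=\pi(X)\sum_{U\in\mathcal D,\ U\subseteq X}\gamma_{|U|}.$$
For near $X$ this equals $\pi(X)q(|X|)$, which is within $S^{-2}$ of $\mathbf 1[X=\emptyset]$. For far $X$ its absolute value is at most $Se^{-\mu^2R/4}\le S^{-2}$. Finally, $|Z_w|\le Se^{\mu^2R/4}\eta^{-m}$ always. Both this bound and $|\mathcal D|$ are at most $S^c$ for a suitable $c(\eta)$, because $R$ and $m$ are $O_\eta(\log S)$. ∎

Combining Lemmas 2 and 3 directly would lose accuracy at every round. A decoder with error $\varepsilon$ requires queries with tolerance much smaller than $\varepsilon$, whereas a list that misses the true word with probability $\varepsilon$ can cause a bias much larger than $\varepsilon$. The next lemma removes this loss: the accuracy it demands of the decoder does not depend on the tolerance.

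**Lemma 4** *Let $M\ge\max(5T,|O|)$ and $\varepsilon=M^{-4c-10}$. Given a $(T,\varepsilon)$-decoder, the robot can answer any query $\psi$ of length at most $5T$, with any tolerance $\tau\in(0,1)$, with probability $1-\delta$. It uses $(M/\tau)^{O(c)}\log(2/\delta)$ windows, operations, and calls to $\psi$ and the decoder. When $T=1$, no decoder is needed.*

**Proof:** Let $h\ge9$ be an integer and $S=M^{4h}$. Draw a window, with entry sequence $b$. Call an interval $I$ of at most $T$ positions *bad* if the decoder's output on $b_I$ differs from $\mathcal W(b_I)$. By (F1), the entry labels are independent and uniform. Each interval is therefore bad with probability at most $\varepsilon$, and disjoint intervals are bad independently. So $h$ pairwise disjoint bad intervals exist with probability at most
$$(M^2\varepsilon)^h=S^{-c-2}.\tag{4}$$

Form a list $\mathcal L$ by making the following choices in all possible ways.

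1. Choose fewer than $h$ positions. These and the multiples of $T$ are the *cuts*.
2. Put an arbitrary letter at each cut.
3. Fill each maximal interval $I$ containing no cut with one of the words that the decoder returns on $b_I$.

There are at most $h+4$ cuts and $h+5$ intervals, and every interval is shorter than $T$. Thus $|\mathcal L|\le M^hM^{h+4}M^{h+5}\le S$. When $T=1$, every position is a cut and the decoder is never called.

Suppose that there are no $h$ disjoint bad intervals. Repeatedly select the leftmost right endpoint of a bad interval that contains no position selected so far. The intervals used are disjoint, so fewer than $h$ positions are selected, and they meet every bad interval. With these cuts, none of the intervals in step 3 is bad. Hence the true word belongs to $\mathcal L$.

Let $Z=\sum_{w\in\mathcal L}\psi(w)Z_w$, with $Z_w$ from Lemma 3. Then $|Z|\le S^{c+1}$. For a trajectory whose word $w'$ lies in $\mathcal L$, the conditional mean of $Z$ is within $1/S$ of $\psi(w')$. By (4), the total bias is at most
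$$1/S+2S^{c+1}S^{-c-2}=3/S.$$
Take the least $h\ge9$ for which $3/S\le\tau/2$, so that $S=(M/\tau)^{O(1)}$. Averaging $Z$ over $O(S^{2c+2}\tau^{-2}\log(2/\delta))$ windows answers the query. ∎

**Lemma 5** *Let $G$ be reduced, $t=T_0\lceil\log_2(100n^2)\rceil$, and $\varepsilon\le1/(100n^4)$. Given a $(2t+1,\varepsilon)$-decoder, one can construct $G$ in polynomial time with probability at least $0.9$.*

**Proof:** Draw $b,b'\in[d]^t$ independently and uniformly. Apply Lemma 1 to their reversals. Except with probability $0.01$, the words $w(b,x)$ for $x\in V$ are pairwise distinct, and so are the words $w(b',y)$. A walk with word $w(b,x)$ can then end only at $x$, and similarly for $b'$. So $\mathcal W(b)$ and $\mathcal W(b')$ are two systems of names for the vertices.

For $v=w(b,x)$ and $v'=w(b',y)$, the word $v\,\overline{v'}$ occurs exactly when $x=y$. The word $v\,o\,\overline{v'}$ occurs exactly when a dart with letter $o$ leads from $x$ to $y$. We test whether a word occurs by running the decoder on its entry sequence. The first family of tests matches the two systems of names, and the second gives every dart and type.

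It remains to bound the chance that the decoder errs. The entry sequence of $\overline{w(b',y)}$ is independent of $b$, and it is uniform when $y$ is uniform. For fixed $y$, its law is therefore at most $n$ times the uniform law. Fixing the entry label of $o$ costs a further factor $d$. Over the two initial calls and all tests, the decoder errs with probability at most $(2+n^2+n^2d^2)\varepsilon\le0.06$. ∎

**Theorem 2** *For every $\eta>0$ there is a constant $C_\eta$ such that, under uniform errors with advantage $\eta$, the reduced map of any map $G$ can be learned exactly, with probability $1-\delta$, in $n^{C_\eta}\log(2/\delta)$ moves and computation steps.*

**Proof:** We may assume that $G$ is reduced. Let $T^*$ be the least power of two that is at least the length $2t+1$ of Lemma 5. Fix $M=\max(5T^*,|O|)=n^{O(1)}$ and $\varepsilon=M^{-4c-10}$ for the whole run.

For $T=1,2,4,\dots,T^*/2$, construct a $(2T,\varepsilon)$-decoder by Lemma 2. This takes $M^{O(c)}$ queries of tolerance $M^{-O(c)}$ and length at most $4T+1\le5T$. Answer them by Lemma 4, using fresh windows and the decoder from the previous round. The first round needs no decoder. Each new decoder consists of stored matrices and does not call its predecessor, so every round costs $M^{O(c^2)}$.

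Choose the confidence parameters so that all answers are correct with probability $0.9$. Then apply Lemma 5 and delete the padding. The run succeeds with probability at least $0.8$ from any starting vertex.

Repeat $O(\log(2/\delta))$ times and return the most frequent map up to isomorphism. Isomorphism is easy to test, since the image of one vertex determines the images of all others. ∎

If $G$ is reduced, the output is $G$ itself, and it gives shortest routes between all pairs of locations. This covers every graph with a landmark, whether or not the robot can tell which locations are landmarks.

**Corollary 1** *If errors are uniform with the same $\alpha\ge\frac12+\eta$ at all vertices, Theorem 2 holds even when the robot knows only $n$ and $\eta$.*

**Proof:** Let $B$ bound the running time in Theorem 2 for $\delta=0.01$. Run that algorithm for at most $B$ steps with each guess for $\alpha$ in a grid of mesh $1/(100B)$ on $[\frac12+\eta,1]$. Coupling the moves shows that the nearest guess succeeds with probability at least $0.98$. Retain the outputs that are reduced maps within the size bound $n$.

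Take a fresh window of length $RjT_0$. For each retained map $H$ and each of its vertices, trace the entry labels backwards from that vertex to obtain a word. Discard words containing a letter that is not possible. Score each remaining word by the number of its exit labels that equal the commands, and return the map with the best word.

The correct map supplies the true word. If $H$ is incorrect, none of its vertices is equivalent to a vertex of $G$. By Lemma 1, a given word from $H$ then differs from the true word in at least $R$ positions, except with probability $R2^{-j}$. Unless the word is discarded, these are differences in exit labels, and each favors the true word by $\alpha-\beta\ge\eta$ in expectation. By Hoeffding's inequality, the word scores as well as the true word with probability at most $e^{-\eta^2R/2}$. Polynomial $R$ and $j$ suffice for a union bound, and repetition gives confidence $1-\delta$. ∎

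## 4 Discussion

Theorems 1 and 2 rely on exact entry labels. Any constant rate of misreading makes the problem exponentially hard, regardless of computing power.

**Theorem 3** *Fix $\alpha\in(\frac12,1)$ and $\rho\in(0,1)$. Suppose that errors are uniform, and that each entry label is read once and, with probability $\rho$, reported as a uniformly chosen other label. There are two maps of degree four with $2m$ vertices, each with a landmark, that no robot can tell apart with probability $2/3$ in fewer than $2^{\Omega(m)}$ moves.*

**Proof:** The vertices are $(i,s)\in\mathbb Z_m\times\mathbb Z_2$, and we call $i$ the column. The robot starts at the landmark $(0,0)$, and all other vertices have the same type. Directions are pairs $(\sigma,\varphi)\in\{\pm1\}\times\mathbb Z_2$. In $G_0$, direction $(\sigma,\varphi)$ leads from $(i,s)$ to $(i+\sigma,s+\varphi)$, with entry label $(-\sigma,\varphi)$. In $G_1$, steps between columns $m-1$ and $0$ also add $1$ to $s$. The maps differ, since $m$ steps in direction $(1,0)$ return to the landmark only in $G_0$.

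Given the command, the true $\sigma$, and the reported label, each value of $\varphi$ has probability at least some constant $\kappa>0$. We may therefore generate $\varphi$ using an independent coin with heads probability $2\kappa$. On heads, $\varphi$ is a fresh uniform bit. On tails, it is drawn from the residual distribution. Reveal to the robot $\sigma$, the coin, and, on tails, $\varphi$.

The only observation whose law can depend on the map is now the value of $s$ on each return to column $0$. If the preceding excursion contained heads, this value is a fresh uniform bit in both maps. If it contained no heads and did not go around the cycle, the value is the same in both. The two executions can thus be coupled until $m$ consecutive tails occur. In $B$ moves this has probability at most $B(1-2\kappa)^m$. ∎

Some restriction on the errors is also needed. The condition $\alpha>1/2$ does not even guarantee that the robot can cross a map it already knows.

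**Theorem 4** *Fix $\alpha\in(\frac12,\frac23)$. There is a map with $2m+2$ vertices, degree at most four, and a landmark, together with errors of success probability $\alpha$, for which the following holds. Any robot starting at the landmark reaches a certain vertex within $B$ moves with probability at most $B\,2^{-\Omega(m)}$, even with reverse movement certainty. In particular, learning the class of that vertex takes exponential time.*

**Proof:** Take columns $0,\dots,m$, each with vertices $(i,0)$ and $(i,1)$, and join consecutive columns completely. The landmark is $(0,0)$, the target is in column $m$, and all interior vertices have the same type. Put $\chi(j)=\lfloor j/2\rfloor\bmod2$. At an interior vertex, label the direction to $(j,s)$ by $(\chi(j),s)$. This is valid because $\chi(i-1)\ne\chi(i+1)$. The entry label at an interior vertex then depends only on the vertex just left.

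In an interior column $i$, a failed move toward $(i+1,s)$ ends at $(i-1,s)$, and a failed move toward $(i-1,s)$ ends at $(i-1,1-s)$. In an end column a failed move takes the only other edge.

Define the *rank* $h$ as the larger column index of the edge that the robot last tried to traverse. The rank rises by at most one per move, and it must reach $m$ for the robot to reach column $m$. Suppose that $3\le h\le m-1$, and condition on all commands so far and on the trajectory up to the previous vertex.

If the last command pointed left, the robot is in column $h-1$, and the rank cannot rise. If it pointed right, the robot is in column $h$ with probability $\alpha$ and in column $h-2$ otherwise. Its observations are identical in these two cases. The first coordinate of its next command has two possible values.

* If it is $\chi(h-1)$, the new rank is $h$ or $h-1$.
* If it is $\chi(h+1)=\chi(h-3)$, the new rank is $h+1$ with probability $\alpha$ and $h-2$ otherwise.

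Since $\alpha<2/3$, there is $z>1$ with $\alpha z+(1-\alpha)z^{-2}\le1$. So $z^h$ is a supermartingale in this range. From rank $3$, the chance of reaching $m$ before falling below $3$ is at most $z^{3-m}$. A union bound over the $B$ possible starting times completes the proof. ∎

Bias does no harm when it is known and small enough. The proof of Theorem 2 uses only uniformly distributed exits and bounded alarms with means exactly $0$ and $1$. Suppose that $Q_v$ is any known matrix $Q$ determined by the type of $v$, with diagonal entries $\alpha\ge1-1/k+\eta$. For every $f\in\mathbb R^k$,
$$\max_s(Qf)(s)\ge\alpha\max f+(1-\alpha)\min f\ge\frac1k\sum_af(a).$$
By separation, some distribution $p$ on commands makes $pQ$ uniform. Moreover $1/k\le p_s+1-\alpha$, so every $p_s\ge\eta$. Draw real commands from $p$. On command $s$, use the alarm $1-Q^{-1}(a,s)/(kp_s)$ for exit label $a$. It has the required means, and it is bounded in terms of $\eta$ because diagonal dominance gives $|Q^{-1}(a,s)|\le1/(2\alpha-1)$. Theorem 2 therefore holds for these errors too.

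The exponent in Theorem 2 is large and grows as $\eta$ shrinks, so the algorithm is not practical as it stands. We do not know whether learning without landmarks can be made polynomial in $1/\eta$. We also do not know whether it can tolerate the unknown, location-dependent errors of Theorem 1.

## 5 Related Work

Basye and Dean [1989] and Basye, Dean and Vitter [1989] are the closest predecessors. The model is theirs, as is the observation that entry labels, read backwards, always describe a true path. They learn routes between landmarks, and then whole graphs, by testing paths whose length is proportional to $r$. To our knowledge, no polynomial bound was known for general graphs with sparse landmarks or none. Basye and Dean also study a robot that can guess whether it followed a path correctly. Our algorithms do not apply to that model.

Kuipers and Byun [1988] decide whether two places coincide by rehearsing a known route. The test in Theorem 1 is a statistical form of this idea, applied backwards to walks that happen to be suitable. Growing a known region through a likely exit is familiar from Kearns and Singh [2002] and from internal diffusion limited aggregation [Lawler *et al.*, 1992].

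Chalopin, Das and Kosowski [2010] construct the reduced map in polynomial time when moves never fail. Dean *et al.* [1995] allow noisy sensors, but assume reliable moves and a distinguishing sequence. Freund *et al.* [1997] learn typical automata from random walks whose inputs are observed. In our setting the graph is arbitrary and the moves actually made are hidden. Martinsson and Uitto [2019] study unreliable movement, but for navigation in a known infinite space.

Mossel and Roch [2005] show that general hidden Markov models encode noisy parity. Efficient algorithms assume nondegeneracy [Hsu *et al.*, 2012], or sample continuations of chosen histories [Kakade *et al.*, 2023; Liu and Moitra, 2024]. A lost robot has neither advantage. Lemma 2 shares with that work the use of a linear representation built from a small set of tests. Its determinant argument is standard in online learning [Dani *et al.*, 2008].

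De, Saks and Tang [2016] recover a distribution with small support from noisy samples, and the method of Lemma 3 is theirs. The polynomial $q$ is a standard small-error approximation of the kind studied by Kahn, Linial and Samorodnitsky [1996]. Their recovery theorem does not apply directly here, because the distribution of words has exponential support and long entry sequences essentially never repeat. Lemmas 2 and 4 supply the missing lists and keep their accuracy fixed as the walks grow longer.
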